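# The Exact Worst-Case Risk of Tempered Boosting under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite domain whose weak classifiers span all functions, AdaBoost reaches the Bayes risk $R^*$. We show that its tempered generalization, $t$-AdaBoost (Nock, Amid and Warmuth), loses this property for every $t\in[0,1)$, and we determine by how much. With exact tempered projections, the worst-case limiting risk is the root $R$ of
$$R+R\cdot(R/R^*)^{1-t}=1,$$
for both the linear and the clamped model. The root is of order $\sqrt{R^*}$ at $t=0$ and tends to $1/2$ as $t\to1^-$, however small $R^*>0$ is. The lower bound uses $\pm1$ classifiers and a weak learner that minimizes the weighted error exactly. It holds at every iteration and for all coefficients that do not overshoot the projection, so shrinkage, early stopping and the published closed-form coefficients do not help. It also shows that $t$-AdaBoost can miss the minimum of the tempered exponential loss by an unbounded factor. A third model, computed from the same run, keeps the original boosting guarantee and reaches the Bayes risk under exact projections.

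## 1 Introduction

AdaBoost [7] has two kinds of guarantees. Under the weak learning assumption, its training error decreases exponentially fast. Without the assumption, it still converges to the infimum of the exponential loss [3], and this makes it consistent when the weak classifiers are rich enough [2]. Guarantees of the second kind are the relevant ones for noisy labels.

Nock, Amid and Warmuth [13] extended the view of AdaBoost as entropy projection [9] to tempered exponential measures. Their algorithm, $t$-AdaBoost, outputs a linear model and a progressively clamped one. For $t\in[0,1)$ they prove a guarantee of the first kind for both. They also note that the weight of an example can switch off and later come back, and that the algorithm minimizes a tempered exponential loss when this does not happen. They study label noise experimentally and find no clear pattern separating $t<1$ from $t=1$.

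**In this paper**, we find the best guarantee of the second kind that $t$-AdaBoost can have. We assume that the weak classifiers span all functions, so that the minimizer of the loss is Bayes optimal. We bound the limiting risk by an explicit function of the Bayes risk, as Cover and Hart [4] did for nearest neighbors. Our main result is a construction showing that this bound is exact and that no rule taking shorter steps improves on it. For example, at $t=0.9$ there is a sample with Bayes risk at most $1\%$ on which every iterate has risk above $40\%$. AdaBoost reaches the Bayes risk on the same sample.

We also show that, under exact projections, the weights still determine the Bayes rule. This gives a repair that leaves training unchanged. All proofs are in the Appendix, which begins with a short primer on the quantities they use.

## 2 Related work

AdaBoost's convergence to the infimum of its loss is due to Collins, Schapire and Singer [3], and rates are given in [12, 14]. Bartlett and Traskin [2] proved that AdaBoost with early stopping is consistent for classes of finite VC dimension whose span approaches the optimal exponential loss. To our knowledge, the guarantees known for $t$-AdaBoost are the training error bound of [13, Theorem 2] and its extension to margins in the conference version. Both are stated in terms of the edges seen during the run, and neither compares the output with the best classifier.

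The closest lower bound is that of Long and Servedio [10], who showed that label noise defeats convex potential boosters. In their example the minimizer of the loss over the available span is itself a poor classifier. Mansour, Nock and Williamson [11] traced this to the model class and showed that richer models recover the Bayes rule on the same data. In our example the span contains every function and the loss minimizer is optimal, so the failure belongs to the algorithm.

Two ideas from the theory of projections are relevant. First, successive projections on convex sets need not converge to the nearest point of the intersection, which is the reason for Dykstra's correction [6]. The issue arises for nonnegativity constraints in regularized optimal transport [5], and alternating tempered projections are only approximate for the transport problems of [1]. Second, many nearly parallel projections can move a point far along a sphere with almost no loss of norm, as in Hundal's counterexample [8]. We borrow this second idea. Our task is to make an exact weak learner over $\pm1$ classifiers produce such a motion for all step sizes, and to reach the extremal risk.

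## 3 Definitions

Fix $t\in[0,1)$. Let $t^*\doteq1/(2-t)$, $[z]_+\doteq\max\{0,z\}$, and
$$p\doteq\frac{2-t}{1-t}\ge2,\qquad\text{so that}\qquad p-1=\frac1{1-t},\quad \frac1p=1-t^*.$$

**Definition 1.** An *instance* consists of a finite set $\mathcal X$, a distribution $P$ on $\mathcal X\times\{-1,1\}$ giving positive mass to every $x$, and a class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ closed under negation. It is *complete* if $\mathcal H$ spans $\mathbb R^{\mathcal X}$.

The risk of $F\in\mathbb R^{\mathcal X}$ is $\mathrm{err}(F)\doteq P(\mathrm{sign}\,F(x)\ne y)$, and the Bayes risk is its minimum. We set $\mathrm{sign}(0)=-1$; flipping all labels handles the other convention. Up to a rescaling of $F$, the tempered exponential loss of [13] is $\mathcal L(F)\doteq\mathbb E\,[1-yF(x)]_+^p$.

**The algorithm.** We write $t$-AdaBoost with unnormalized weights.

> **Algorithm 1** ($t$-AdaBoost with an exact weak learner)
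>
> Step 1: set $w_0(x,y)=1$ for all $(x,y)$, and $F_0=F_0^{\rm c}=0$.
>
> Step 2: for $j=0,1,\dots$
>
> - Step 2.1: pick any $h_j\in\mathcal H$ maximizing the edge $\mathbb E[w_j^{p-1}\,y\,h(x)]$, and call the maximum $\gamma_j$;
> - Step 2.2: pick a coefficient $\beta_j\ge0$;
> - Step 2.3: set $w_{j+1}(x,y)=[w_j(x,y)-\beta_j\,y\,h_j(x)]_+$;
> - Step 2.4: set $F_{j+1}=F_j+\beta_jh_j$ and $F^{\rm c}_{j+1}=\max\{-1,\min\{1,F^{\rm c}_j+\beta_jh_j\}\}$.

We call $\mathcal E_j\doteq\mathbb E[w_j^p]$ the *energy*. When $P$ is the empirical distribution of $m$ examples, the correspondence with the notation of [13] is
$$w_j=\Big(m^{t^*}\prod_{k\le j}Z_{tk}\cdot q_{j+1}\Big)^{1-t},\qquad \beta_j=(1-t)\alpha_{j+1},\qquad \mathcal E_j=\prod_{k\le j}Z_{tk}^{2-t}.$$
Here $\alpha_j$ is tied to the update coefficient $\mu_j$ as in [13, Theorem 2]. The models $F_J$ and $F^{\rm c}_J$ are $1-t$ times the linear and clamped models of that paper.

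**Coefficients.** The *exact projection* of [13, Theorem 1] minimizes $\mathcal E_{j+1}$ over $\beta_j$. Let $\beta_j^*$ be the smallest nonnegative minimizer. A run is *admissible* if $0\le\beta_j\le\beta_j^*$ for all $j$. The coefficients may otherwise depend on the instance and the history in any way.

While the smallest weight $\underline w_j$ on the support of $P$ is positive, the *closed-form* coefficient of [13, Theorem 2] is
$$\beta_j=\vartheta_j\underline w_j,\qquad \vartheta_j\doteq\frac{(1+\rho_j)^{1-t}-(1-\rho_j)^{1-t}}{(1+\rho_j)^{1-t}+(1-\rho_j)^{1-t}},\qquad \rho_j\doteq\frac{\underline w_j\gamma_j}{\mathcal E_j}.\tag{1}$$
Step 2.1 then also maximizes $\rho_j$, which is the criterion recommended in [13].

**Lemma 1.** *If no $h\in\mathcal H$ has zero risk, the coefficients (1) are admissible and keep all weights on the support of $P$ positive.*

The *state* of a point $x$ is $(a_j,b_j)\doteq(w_j(x,1),w_j(x,-1))$. Its *sum* is $\sigma_j\doteq a_j+b_j$.

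**Lemma 2.** *The following hold at every point.*

1. *If $j\le k$ and $\Delta=F_k-F_j$, then $a_k\ge[a_j-\Delta]_+$ and $b_k\ge[b_j+\Delta]_+$. In particular, $\sigma_j$ is nondecreasing and at least $2$.*
2. *Both $F_J$ and $F_J^{\rm c}$ lie in $[1-a_J,\,b_J-1]$.*
3. *If $a_j>0$ for all $j\le J$, then $F_J=1-a_J$. If $a_j\le2$ for all $j\le J$, then $F_J^{\rm c}=1-a_J$.*

(Proofs in Appendix, Section II.1.)

## 4 A Cover–Hart bound for tempered projections

For $R^*\in(0,1/2]$, let $\Psi_t(R^*)$ be the positive root $R$ of
$$R+R\cdot(R/R^*)^{1-t}=1,\tag{2}$$
and let $\Psi_t(0)=0$. This function is continuous and increasing, and $R^*<\Psi_t(R^*)<1/2$ for $R^*\in(0,1/2)$.

**Theorem 1.** *Run Algorithm 1 with exact projections, and let $H_J$ denote either $F_J$ or $F_J^{\rm c}$. On a complete instance with Bayes risk $R^*$,*
$$\limsup_{J\to\infty}\mathrm{err}(H_J)\le\Psi_t(R^*).$$
*On any instance, $\limsup_J\mathrm{err}(H_J)\le(\mathcal L^*)^{1-t^*}$, where $\mathcal L^*$ is the infimum of $\mathcal L$ over the span of $\mathcal H$.*

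(Proof in Appendix, Section II.2.) In the limit, the two labels of each point carry equal weighted mass. If the model predicts the minority label, the majority label has weight at least $1$, so the minority label has a larger weight still. This costs energy, and the total energy is at most $1$. Equation (2) describes the most error that this budget can pay for.

## 5 A matching lower bound for linear and clamped classifiers

To attain Theorem 1, a run must keep almost all of its energy, although every step is greedy. It must also leave almost all of that energy on points that are barely misclassified. Both can be forced.

**Theorem 2.** *Let $t\in[0,1)$, $R^*\in(0,1/2)$ and $\varepsilon>0$. Let $H_J$ denote one of the two models $F_J$, $F_J^{\rm c}$. There is a complete instance, with rational probabilities and Bayes risk at most $R^*$, such that:*

1. *Every admissible run satisfies*
$$\mathrm{err}(H_J)\ge\Psi_t(R^*)-\varepsilon\quad\text{for all }J\ge0.$$
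2. *Suppose instead that the algorithm is trained on $m$ independent draws from $P$, with exact projections or with the coefficients (1). There is a $J_0$ independent of $m$ such that, with probability tending to $1$ as $m\to\infty$, the same bound holds for the risk under $P$ at all $J\ge J_0$.*

(Proof in Appendix, Section II.3.) Since the probabilities are rational, part 1 is also a statement about training error on a finite sample. Together, Theorems 1 and 2 show that $\Psi_t$ is the worst case for exact projections. They also show that no admissible rule has a better worst case, even if its best iterate is chosen in hindsight. Table 1 gives some values.

| $R^*$ | $t=0$ | $t=0.6$ | $t=0.9$ | $t\to1^-$ | AdaBoost |
|---|---|---|---|---|---|
| 0.001 | 0.03 | 0.13 | 0.36 | 0.5 | 0.001 |
| 0.01 | 0.10 | 0.22 | 0.41 | 0.5 | 0.01 |
| 0.1 | 0.27 | 0.37 | 0.46 | 0.5 | 0.1 |

*Table 1: Worst-case limiting risk on complete instances (rounded).*

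**Case $t\to1^-$.** The worst case deteriorates as the algorithm approaches AdaBoost. There is no contradiction, because the hard instance depends on $t$. Section 7 returns to this point.

**Case $R^*\to0$.** Here $\Psi_t(R^*)\sim(R^*)^{1-t^*}$, so the risk is not within any constant factor of the Bayes risk. By part 2, the consistency theorem of [2] has no analogue for either model at any $t\in[0,1)$.

**The tempered exponential loss.** The $\pm1$-valued Bayes classifier shows that $\mathcal L^*\le2^pR^*$ on our instances. Equation (2) gives $\Psi_t(R^*)>\frac12(R^*)^{1/p}$. For small $\varepsilon$, every iterate therefore satisfies
$$\mathcal L(H_J)\ge\mathrm{err}(H_J)\ge\tfrac14(\mathcal L^*)^{1-t^*}.$$
So the second bound of Theorem 1 is tight within a factor of $4$, and $\inf_J\mathcal L(H_J)/\mathcal L^*$ can be arbitrarily large.

**The construction.** The sum of a point's state equals $2$ until one of its weights switches off. It then grows and never decreases. A point that has been pushed far enough can therefore come to equilibrium with a prediction of the wrong sign. We push small groups of points one after another, and the energy released by each group as it relaxes helps to push the next. Groups of negligible mass act as ratchets that prevent earlier moves from being undone. A class of $\pm1$ classifiers with prescribed small biases makes the weak learner follow this schedule.

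## 6 A third model that reaches the Bayes risk

The quantities $1-a_J$ and $b_J-1$ are the sums of the $\beta_jh_j(x)$, progressively clamped only from above at $1$ and only from below at $-1$, respectively. These one-sided sums are a proof device in [13], and they can be computed without the label. Consider their average,
$$F_J^{\rm s}\doteq(b_J-a_J)/2.$$

**Theorem 3.** *For any coefficients, $\mathrm{err}(F_J^{\rm s})\le\mathcal E_J$. With exact projections on a complete instance, $\mathrm{err}(F_J^{\rm s})$ equals the Bayes risk for all large $J$.*

(Proof in Appendix, Section II.2.) The bound of [13, Theorem 2] is a bound on $\mathcal E_J$, so it applies to $F_J^{\rm s}$ unchanged. The only extra cost is a second accumulator at prediction time.

## 7 Discussion: when can tempering hurt?

The lower bound needs rare examples. If one weight of a point is zero, the other is at least $2$. As the energy is at most $1$, this is impossible when $P(x,y)>2^{-p}$ for all $(x,y)$. In that case the three models coincide, and on a complete instance exact projections reach the Bayes risk. Thus a fixed complete instance with both labels at every point is harmless once $t$ is close enough to $1$.

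Our instances are very large, their weak classes are built for the purpose, and their noise rate varies over the domain. They limit what can be proved about $t$-AdaBoost and do not predict its behavior with small trees on benchmarks. They are compatible with [13, Theorem 2], whose conclusion is strong only when the normalized edges are large in aggregate.

## 8 Conclusion

The boosting rate of $t$-AdaBoost cannot be complemented by AdaBoost's guarantees for noisy data. For both of its models, the best possible replacement for Bayes optimality is (2), and exact projections attain it. Averaging the two one-sided clamped sums removes the gap on finite domains. We leave open the worst case under exactly uniform noise, the case of coefficients that overshoot the projection, and the consistency of the averaged model on infinite domains.

---

# Appendix

Statements that appear only in the Appendix are labeled with letters.

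**Table of contents**

- I. A short primer on the energy of a noisy point
- II. Supplementary material on proofs
  - II.1 Proofs of Lemmas 1 and 2, and a bound on steps
  - II.2 Proofs of Theorems 1 and 3
  - II.3 Proof of Theorem 2

## I A short primer on the energy of a noisy point

Consider a point whose label is $-1$ with probability $\eta\le1/2$. The *energy* and *force* of a state $(a,b)$ with $a+b\ge2$ are
$$\phi(a,b)\doteq(1-\eta)a^p+\eta b^p,\qquad g(a,b)\doteq(1-\eta)a^{p-1}-\eta b^{p-1}.$$
Writing $g_j(x)$ for the force at $x$ at time $j$, the edge of $h$ is $\mathbb E[g_j(x)h(x)]$. *Pushing* a state by $\Delta$ gives $([a-\Delta]_+,[b+\Delta]_+)$. For $\eta>0$ we use two facts.

**(P1)** If $(a',b')$ is coordinatewise at least the state $(a,b)$ pushed by $\Delta$, then
$$\phi(a',b')\ge\phi(a,b)-p\,g(a,b)\,\Delta+\eta\Delta^2.$$
Indeed, the energy of the pushed state is $C^1$ in $\Delta$. One of the two weights is always at least $1$, so the second derivative is at least $p(p-1)\eta\ge2\eta$ except at finitely many points.

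**(P2)** A state is *at rest* if $g=0$, that is, if
$$b=ra,\qquad r=r(\eta)\doteq\big((1-\eta)/\eta\big)^{1-t}.$$
Its energy is then $(1-\eta)(1+r)a^p$. On the segment $a+b=\sigma$, the energy is strictly convex and is smallest at the rest state. By homogeneity, that state is also the unique minimizer over $a+b\ge\sigma$.

Sums never decrease along a run. So (P2) implies that a state near rest can lose almost no energy, and that it hardly moves unless it gains energy.

Let $L(\eta)$ be the energy of the rest state with sum $2$. Comparison with $(1,1)$ and $(0,2)$ gives $L(\eta)<1$ for $\eta<1/2$, and $L(\eta)\le2^p\eta$.

## II Supplementary material on proofs

### II.1 Proofs of Lemmas 1 and 2, and a bound on steps

*Proof of Lemma 1.* Drop the index $j$ and assume that the weights are positive. Let $z=yh(x)\underline w/w\in[-1,1]$. Then $\mathbb E[w^pz]=\rho\,\mathcal E$. Since $h$ errs somewhere, $\rho<1$. Hence $\vartheta<1$, and the weights stay positive.

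Let $u_\pm=(1\pm\vartheta)^{p-1}$. By (1), $(1+\rho)u_-=(1-\rho)u_+$. For $|z|\le1$,
$$z(1-\vartheta z)^{p-1}\ge\min\{zu_-,zu_+\}\ge\tfrac{1+z}2u_--\tfrac{1-z}2u_+.$$
The edge of $h$ after the step is $\underline w^{-1}\mathbb E[w^pz(1-\vartheta z)^{p-1}]$, which is therefore nonnegative. The energy is strictly convex along the step and has nonpositive derivative at its end, so $\beta\le\beta^*$. ∎

*Proof of Lemma 2.* Part 1 follows by summing $a_{j+1}\ge a_j-\beta_jh_j$ and $b_{j+1}\ge b_j+\beta_jh_j$. Parts 2 and 3 follow by induction, comparing Step 2.4 with
$$1-a_{j+1}=\min\{1,\,1-a_j+\beta_jh_j\},\qquad b_{j+1}-1=\max\{-1,\,b_j-1+\beta_jh_j\}.\qquad∎$$

**Lemma A.** *In an admissible run, an exact projection decreases the energy by at least $\gamma_j^2/2$. If both labels have conditional probability at least $\eta_0>0$ at every point, then every step satisfies*
$$\beta_j\le\frac{p\gamma_j}{2\eta_0},\qquad \mathcal E_j-\mathcal E_{j+1}\ge\frac{\eta_0}{p}\,\beta_j\gamma_j.$$

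*Proof.* Let $\psi(\beta)$ be the energy after a step $\beta$. It is convex, with $\psi'(0)=-p\gamma_j$ and $\psi'(\beta_j^*)=0$. On $[0,\beta_j^*]$ we have $\psi\le1$, so Jensen's inequality gives $\psi''\le p(p-1)$ almost everywhere. Hence $\beta_j^*\ge\gamma_j/(p-1)$ and
$$\psi(0)-\psi(\beta_j^*)\ge\frac{p\gamma_j^2}{2(p-1)}\ge\frac{\gamma_j^2}{2}.$$
Under the noise assumption, $\psi''\ge2\eta_0$ as in (P1), so $\beta_j^*\le p\gamma_j/(2\eta_0)$. By convexity, a step $\beta_j$ achieves at least the fraction $\beta_j/\beta_j^*$ of the full decrease. ∎

### II.2 Proofs of Theorems 1 and 3

With exact projections, Lemma A gives $\gamma_j\to0$. Since $\mathcal H=-\mathcal H$, the edge of every function in its span tends to $0$. On a complete instance, this gives $g_j(x)\to0$ at every $x$. We write the arguments for a point with majority label $+1$ and noise rate $\eta$. The other case is symmetric.

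*Proof of Theorem 1.* If $\eta=0$, then $a_j\to0$, and the point is eventually classified correctly by Lemma 2. At the other points the states are bounded, because the energy is. Take a subsequence along which these states converge, all predictions are constant, and the risk equals its upper limit $R$. The limit states are at rest.

Let $\Phi(s,\eta)\doteq s+s^{2-t}\eta^{t-1}$. We claim that a noisy point with conditional error $s$ has limit energy at least $\Phi(s,\eta)$.

- If the prediction is $-1$, then $s=1-\eta$, and $a\ge1$ by Lemma 2. By (P2), the energy is at least $(1-\eta)(1+r)=\Phi(1-\eta,\eta)$.
- If the prediction is $+1$, then $s=\eta$. The energy is at least $\eta(a^p+b^p)\ge2\eta=\Phi(\eta,\eta)$.

The function $\Phi$ is convex and positively homogeneous, being the perspective of $s\mapsto s+s^{2-t}$. If $R^*>0$, summing over the noisy points gives $1\ge\Phi(R,R^*)$, that is, $R\le\Psi_t(R^*)$. If $R^*=0$, there are no noisy points and $R=0$.

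For the second claim, fix $F$ in the span of $\mathcal H$. Misclassified examples have weight at least $1$. By Hölder's inequality and $\mathcal E_J\le1$,
$$\mathrm{err}(H_J)\le\mathbb E[w_J^{p-1}]=\mathbb E[w_J^{p-1}(1-yF)]+o(1)\le\mathcal L(F)^{1/p}+o(1).\qquad∎$$

*Proof of Theorem 3.* If $F_J^{\rm s}$ misclassifies $(x,y)$, then $w_J(x,y)\ge w_J(x,-y)$. These weights sum to at least $2$, so $w_J(x,y)\ge1$. This proves the first claim.

If $\eta<1/2$ and $a_J\ge b_J$, then $a_J\ge1$ and $g_J(x)\ge1-2\eta$. Since $g_J(x)\to0$, eventually $b_J>a_J$. At points with $\eta=1/2$, both predictions are optimal. ∎

### II.3 Proof of Theorem 2

We first design a motion of the weights that loses no energy. We then build an instance on which every admissible run follows this motion, and finally count the errors.

#### II.3.1 A plan of energy transfers

A *cell* $X$ has a mass $\pi_X$, a noise rate $\eta_X\in(0,1/2)$ and a state, initially $(1,1)$. Its energy and force are $\pi_X\phi$ and $\pi_Xg$.

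A *transfer* $(X,d)\to(X',d')$ has a source cell $X$, a different sink cell $X'$, and signs $d,d'\in\{-1,1\}$. It moves the source to the rest state with the same sum. It pushes the sink by $d'\Delta$, where $\Delta\ge0$ is chosen to preserve the total energy. We say that it *uses* $(X,d)$ and $(X',d')$.

A *plan* is a finite list of transfers such that, just before each one:

- **(T1)** $d$ times the source's force is nonnegative, and $d'$ times the sink's force is nonpositive;
- **(T2)** neither $(X,d)$ nor $(X',-d')$ has been used;
- **(T3)** every other cell involved in an earlier transfer is at rest.

By (T1) and (P1), the sink's energy increases strictly and without bound in $\Delta$. So each transfer is well defined.

**Parameters.** Choose $R_1\in(0,R^*)$ with $R\doteq\Psi_t(R_1)>\Psi_t(R^*)-\varepsilon/2$. Let $\eta=R_1/(R+R_1)$ and $r=r(\eta)$. By (2),
$$\frac1{(1-\eta)(1+r)}=R+R_1.\tag{3}$$
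We choose, in this order, $A\in(1,2)$ close to $1$, a small $\nu>0$, a large $n$, and a small $\eta'>0$. The cells of the plan are:

- *targets* $X_1,\dots,X_n$, of mass $1$ and noise $\eta$;
- cells $X_0$ and $X_{n+1}$ of mass $\nu$, with noise $\eta$ and $\eta'$ respectively;
- *fuel cells* $Y_1,\dots,Y_n$ of noise $\eta'$, whose masses are fixed below.

Set $d_0=-1$ and $d_{n+1}=+1$. For $1\le i\le n$, set $d_i=-1$ if $H_J$ is the linear model and $d_i=+1$ if it is the clamped model. For $i=0,\dots,n+1$ in turn, the sink $(X_i,d_i)$ receives transfers from the following sources, in this order:

1. $(X_{i-1},-d_{i-1})$, if $i\ge1$;
2. $(X_{i+1},+1)$, if $i\le n$ and $d_{i+1}=+1$;
3. $(Y_i,+1)$, if $1\le i\le n$.

This list is a plan. An unused cell has positive force, and item 2 brings a cell to rest before it becomes a sink with sign $+1$. A former sink becomes a source with the opposite sign. This gives (T1). Each $X_i$ is used only with sign $d_i$ until its single use with sign $-d_i$, and each $Y_i$ is used once, which gives (T2). Each sink is brought to rest by the first transfer into the next sink, which gives (T3).

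**Fuel.** Let $\sigma^*=A(1+r)>2$. We choose the mass of $Y_i$ so that $X_i$ reaches $(\sigma^*,0)$ in the linear case, and $(0,\sigma^*)$ in the clamped case. The next transfer leaves $X_i$ in its final state $(A,rA)$. The final and peak energies of a target satisfy
$$E_{\rm fin}=(1-\eta)(1+r)A^p>1,$$
$$E_{\rm pk}\ge\eta(1+r)^p=(1-\eta)(1+r)(1+1/r)^{p-1}\ge4(1-\eta)>2.$$

For $1<i<n$, in both cases, $X_i$ has energy $1+E_{\rm pk}-E_{\rm fin}$ before it receives its fuel. So $Y_i$ has mass $(E_{\rm fin}-1)/(1-L(\eta'))$. The corresponding energy is at most $2+\nu$ for $i=1$, and at most $1+\nu+E_{\rm pk}-E_{\rm fin}$ for $i=n$. For small $\nu$, the masses of $Y_1$ and $Y_n$ are thus positive. They are at most $E_{\rm pk}/(1-L(\eta'))$.

Along its whole planned path, a target satisfies
$$a\ge1\ \text{ in the linear case},\qquad a<2\ \text{ in the clamped case}.\tag{4}$$

**The last sink.** At the end, all cells except $X_{n+1}$ are at rest. The energy of $X_{n+1}$ is $\nu L(\eta')+E_{\rm pk}-E_{\rm fin}$. For small $\eta'$ this exceeds $\nu\eta'2^p$, so its state has the form $(0,\sigma)$. The rest state with the same sum keeps the fraction $\big(r(\eta')/(1+r(\eta'))\big)^{p-1}$ of this energy. Hence the difference $\xi$ between the two energies tends to $0$ with $\eta'$. By (P2), for small $\eta'$:

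- **(T4)** if a target's sum is at least its planned final sum, and its energy exceeds its planned final energy by at most $\xi$, then $1<a<2$.

The states in (T4) form a compact set. So the conclusion survives small errors in the hypotheses, with a uniform margin.

**Masses.** Add a *starter* cell $U$ of mass $1$ and noise $\eta$, which is not part of the plan. Then normalize the total mass to $1$, rescaling $\xi$ accordingly. By (3), the parameters can be chosen so that the targets' share is arbitrarily close to $R+R_1$. Almost all of the remaining mass has noise $\eta'$. Since $(1-\eta)(R+R_1)=R$ and $\eta(R+R_1)=R_1$, we can ensure that
$$(1-\eta)(n-3)\pi_{X_1}>R-\varepsilon/2,\qquad \sum_X\pi_X\eta_X<R^*,\qquad \pi_U<\varepsilon.\tag{5}$$

Conditions (T1)–(T3) do not depend on the values of the masses, while (4), (5) and (T4) survive small perturbations. We may therefore take all masses and noise rates rational. The plan is now fixed.

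#### II.3.2 Imposing priorities with binary classifiers

Take any finite family of cells of total mass $1$. Split each cell $X$ into $M$ points of equal mass, each labeled $-1$ with probability $\eta_X$. This defines $P$.

During a run, bars denote averages over a cell, and the state of a cell means $(\bar a_j,\bar b_j)$. Its energy and force are written $\mathcal E_j(X)$ and $G_j(X)$. For a function $v$ on cells, let $\Gamma_j(v)\doteq\sum_XG_j(X)v(X)$.

To cover sampling, we allow the run to use a distribution $P'$ close to $P$. The quantities $\gamma_j$, $\beta_j^*$ and $\mathcal E_j$ then refer to $P'$. Cell energies, forces and risks always refer to $P$.

**Lemma B.** *Let $v_1,\dots,v_K$ be rational-valued functions spanning all functions on the cells, with $\Gamma_0(v_1)>0$. For every $\tau>0$ there are an even $M$, a number $\kappa>0$ and a class $\mathcal H$ making the instance complete, with the following property. Every admissible run on any $P'$ with $|P'/P-1|\le\kappa$ has times $T_1\le\dots\le T_K\le\infty$ and coefficients $\lambda_{jl}$ such that:*

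- **(S1)** *$\beta_j\le\tau$, and the weights of every point are within $\tau$ of its cell's averages.*
- **(S2)** *$\sum_X\mathcal E_k(X)\le\sum_X\mathcal E_j(X)+\tau$ whenever $j\le k$.*
- **(S3)** *$\bar F_j=\sum_l\lambda_{jl}v_l$, and $|\lambda_{jl}|\le\tau$ whenever $j\le T_k$ and $l>k$.*
- **(S4)** *If $T_k<\infty$, then $|\Gamma_{T_k}(v_l)|\le\tau$ for all $l\le k$.*
- **(S5)** *For $j<T_1$, $\bar h_j$ is a positive multiple of $v_1$, $\Gamma_j(v_1)\ge-\tau$, and $\gamma_j\ge\kappa$.*
- **(S6)** *If $P'=P$, and $x,x'$ lie in one cell with $h_j(x)=1$ and $h_j(x')=-1$, then $g_j(x)\ge g_j(x')$.*

*Proof.* Take a small rational $\omega>0$ and let $\kappa=\omega^{K+1}$. Let $\mathcal H$ consist of all $\pm1$-valued functions with $\bar h=0$ (type $0$) or $\bar h=\pm\omega^lv_l$ (type $\pm l$). Choose an even $M$ for which every type occurs. Differences of classifiers of type $0$ span the functions with zero cell averages. The span of $\mathcal H$ then contains each $v_l$, so the instance is complete.

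In this proof, constants may depend on $t$, the cells and the $v_l$. Asymptotics are for $\omega\to0$, uniformly in $M$, $P'$, the run and the time. As $\mathcal E_j\le1$, energies and edges under $P$ and $P'$ differ by $O(\kappa)$. Lemma A gives a constant $c>0$ with
$$\beta_j=O(\gamma_j)=O(1),\qquad \mathcal E_j-\mathcal E_{j+1}\ge c\beta_j\gamma_j.\tag{6}$$

**Step 1: the points of a cell stay together.** Let $B=\sup_j\beta_j$, and let $W\ge1$ be the largest weight up to some finite time. Let $x,x'$ be in one cell, with states $(a,b)$ and $(a',b')$, and put $D=|a-a'|+|b-b'|$. A step with $h_j(x)=h_j(x')$ does not increase $D$.

Suppose that $h_j(x)=1$ and $h_j(x')=-1$. Exchanging these two values gives another member of $\mathcal H$, so optimality implies
$$(1-\eta_X)(a^{p-1}-a'^{\,p-1})+\eta_X(b'^{\,p-1}-b^{p-1})\ge-2\kappa W^{p-1}.\tag{7}$$
If $P'=P$, the right side can be replaced by $0$. This is (S6).

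If $a-a'\ge2\beta_j$ or $b'-b\ge2\beta_j$, that gap shrinks by $2\beta_j$ and the other grows by at most $2\beta_j$. So $D$ does not increase. Otherwise, both terms on the left of (7) are at most $O(BW^{p-2})$. By (7), both are then $O(BW^{p-2}+\kappa W^{p-1})$ in absolute value.

We have $|a-a'|^{p-1}\le|a^{p-1}-a'^{\,p-1}|$, likewise for $b$, and a step changes $D$ by at most $4B$. Induction gives
$$D\le4B+O\big((BW^{p-2}+\kappa W^{p-1})^{1/(p-1)}\big).$$
The cell averages are $O(1)$ by the energy bound. Hence
$$W\le O(1)+O(W^{(p-2)/(p-1)})+o(1)\,W,$$
so $W=O(1)$ regardless of the time horizon. Consequently $D=O((B+\kappa)^{1-t})$ at all times.

**Step 2: all steps are small.** Call $j$ *calm* if $\gamma_j\le C_2\omega$, for a large constant $C_2$. Time $0$ is calm, because $g_0$ is constant on cells. Calm steps are $O(\omega)$ by (6).

Let $k$ be a time that is not calm, and let $j<k$ be the last calm time before it. Let $\tilde g$ be a median of $g_j$ on each cell. The classifier of type $0$ that equals $1$ on the half of each cell with the largest forces has edge $\mathbb E_P|g_j-\tilde g|$ under $P$. This quantity is therefore at most $C_2\omega+O(\kappa)$.

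Put $\Delta=F_{k+1}-F_j$. By (P1), between times $j$ and $k+1$ each point loses at most
$$pg_j\Delta-\eta_X\Delta^2\le p\tilde g\Delta+\frac{p^2(g_j-\tilde g)^2}{4\eta_X}$$
in energy. Forces are $O(1)$, $\tilde g$ is constant on cells, and all cell averages of classifiers are $O(\omega)$. Taking expectations and using (6),
$$c\sum_{i=j+1}^k\beta_i\gamma_i\le C_1\omega\sum_{i=j}^k\beta_i+O(C_2\omega),$$
where $C_1$ does not depend on $C_2$.

Choose $C_2\ge2C_1/c$. The terms with $i>j$ on the right then total at most half of the left side. It follows that $\beta_k\gamma_k=O(\omega)$, so $\beta_k=O(\sqrt\omega)$ by (6). Thus $B=o(1)$, and Step 1 gives (S1). It also gives $\sum_X\mathcal E_j(X)=\mathcal E_j+o(1)$, hence (S2).

**Step 3: priorities.** Let $\lambda_{jl}$ be $\omega^l$ times the signed sum of the steps of types $\pm l$ before time $j$. Let $T_k$ be the first time at which $\gamma_j\le\omega^{k+1/2}$. By (6), the steps before $T_k$ sum to at most $\omega^{-k-1/2}/c$. So $\lambda_{jl}=O(\sqrt\omega)$ for $j\le T_k$ and $l>k$, which proves (S3).

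The mean of all classifiers of type $\pm l$ is $\pm\omega^lv_l$. At time $T_k$, the edge of $v_l$ is thus $O(\sqrt\omega)$ for $l\le k$. It differs from $\Gamma_{T_k}(v_l)$ by $o(1)$, which proves (S4).

**Step 4: the first type.** We can turn $h_j$ into a classifier of type $+1$, or of type $-1$, by flipping an $O(\omega)$ fraction of each cell. Forces vary by $o(1)$ within a cell, so optimality gives
$$\Gamma_j(\bar h_j)\ge\omega|\Gamma_j(v_1)|-o(\omega).$$
If $h_j$ has type $+1$, this implies $\Gamma_j(v_1)\ge-o(1)$. For any other type it implies $\Gamma_j(v_1)\le o(1)$.

Let $T'$ be the first time at which a type other than $+1$ is chosen. Then $T'>0$, since $\Gamma_0(v_1)$ is a positive constant. One step changes $\Gamma_j(v_1)$ by $o(1)$, so $\Gamma_{T'}(v_1)=o(1)$ if $T'$ is finite. Replacing $T_1$ by $\min\{T_1,T'\}$ preserves (S3) and (S4) and gives (S5). ∎

Cell states satisfy part 1 of Lemma 2, with $\bar F$ in place of $F$. We also need a converse.

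**Lemma C.** *In a run of Lemma B, the following hold for each cell.*

1. *Its sum increases in a step only if $\min\{\bar a,\bar b\}\le\tau$ after that step.*
2. *Suppose that a sign $d$ and a number $\delta\ge0$ satisfy $d(\bar F_{i'}-\bar F_i)\ge-\delta$ for all $j\le i\le i'\le k$. Then the state at time $k$ is coordinatewise within $\delta+\tau$ of the state at time $j$ pushed by $\Delta=\bar F_k-\bar F_j$.*

*Proof.* The sum increases only when a weight of some point is truncated to $0$, so part 1 follows from (S1).

For part 2, only upper bounds are needed, and by symmetry we take $d=1$. If no point of the cell has $a=0$ during $(j,k]$, then $\bar a_k=\bar a_j-\Delta$. Otherwise, the last such time $i$ gives $\bar a_k\le\tau-(\bar F_k-\bar F_i)\le\tau+\delta$. In the same way, either $\bar b_k=\bar b_j+\Delta$, or for some $i$ we have $\bar b_k\le\tau+\bar F_k-\bar F_i\le\tau+\delta+\Delta$. ∎

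#### II.3.3 The instance and the opening iterations

Let $N$ be a large integer and $\theta_i=i/N$. We list the functions $v_l$ in three groups.

- First comes $v_1=\mathbf 1_U-N^{-3}\sum_{X\text{ in the plan}}\mathbf 1_X$.
- Next, for each transfer $(X,d)\to(X',d')$ in order, and for $i=0,\dots,N$, comes
$$v_l=\theta_i\,d\,\mathbf 1_X+(1-\theta_i)\,d'\,\mathbf 1_{X'}+C\,\mathbf 1_{Q_l},\tag{8}$$
where $Q_l$ is a new *ratchet* cell. Let $K'=O(N)$ be the last of these indices.
- Last come the indicators of all cells.

Each ratchet has mass $\mu$, chosen so that their total mass is $1/N$. All other masses are multiplied by $1-1/N$, which does not change the planned states. Take an integer $C\ge2N^4(4/\mu)^{1/p}$. Give the ratchets a rational noise rate $\eta_Q\in(0,1/2)$ with $2C\eta_Q^{1/p}\le N^{-4}$.

For large $N$ we have $\Gamma_0(v_1)>0$, and we apply Lemma B with $\tau=N^{-5}$. The resulting instance is complete. By (5), its Bayes risk is below $R^*$ for large $N$.

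From now on, constants depend only on $t$ and the plan. Asymptotics are for $N\to\infty$, uniformly over the runs covered by Lemma B. Each cell has energy at most $2$, so the states of the starter and the plan cells are $O(1)$. By Lemma 2, so are their values of $\bar F_j$. In particular, $\lambda_{j1}=O(1)$ for $j\le T_{K'}$.

**The ratchets.** The energy bound on $Q_l$ gives $\bar a\le(4/\mu)^{1/p}$. By Lemma 2, $\bar F(Q_l)$ never decreases by more than this amount between two times. With (S3), we obtain
$$\lambda_{kl}-\lambda_{jl}\ge-N^{-4}\qquad(2\le l\le K',\ \ j\le k\le T_{K'}).\tag{9}$$
The energy bound also gives
$$C\,G_j(Q_l)\ge-C\mu\eta_Q\bar b^{\,p-1}\ge-2C\eta_Q^{1/p}\ge-N^{-4}.\tag{10}$$

**The opening.** For $j\le T_1$, (S5) shows that $\bar F_j=\lambda_{j1}v_1$ with $\lambda_{j1}\ge0$. Let $\lambda^*=(r-1)/(r+1)\in(0,1)$, so that $(1-\lambda^*,1+\lambda^*)$ is the starter's rest state with sum $2$.

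Suppose that no weight has switched off up to a time $j<T_1$. Then each cell has state $(1-\bar F_j,1+\bar F_j)$, and the plan cells have positive force. By (S5), $G_j(U)\ge-\tau$, so $\lambda_{j1}\le\lambda^*+o(1)$. By (S1), the next step switches no weight off either. By induction,
$$1-\lambda^*-o(1)\le w_j\le1+\lambda^*+o(1)\qquad(j\le T_1).\tag{11}$$

If $T_1$ is finite, (S4) shows that the starter is then within $o(1)$ of its rest state. At that time the plan cells are within $o(1)$ of $(1,1)$, and the ratchets have total energy $1/N$.

#### II.3.4 Every run follows the plan

Suppose that a transfer corresponds to the indices $l_0,\dots,l_0+N$ in (8). Put $S_i=T_{l_0+i}$ for $-1\le i\le N$, and $S=S_{-1}$. The *stage* of the transfer is the time interval $[S,S_N]$, and its *phase* $i$ is $[S_{i-1},S_i]$. A run may remain in one phase forever.

**Lemma D.** *Throughout each stage that the run reaches, up to errors $o(1)$:*

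1. *the source and the sink lie on their planned paths for this transfer;*
2. *every other plan cell is in its planned state, and the starter is in state $(1-\lambda^*,1+\lambda^*)$;*
3. *the ratchets have total energy zero.*

*If the stage ends, the source and the sink are then within $o(1)$ of the states planned after the transfer.*

*Proof.* We use induction over the transfers, whose number does not depend on $N$. The required description holds at time $S$, by the opening or by the previous stage. For the transfer $(X,d)\to(X',d')$, write
$$\mathcal G_j=\mathcal E_j(X)+\mathcal E_j(X'),\qquad f_j=d\,G_j(X),\qquad f'_j=-d'\,G_j(X').$$
By (T1), $f_S\ge-o(1)$ and $f'_S\ge-o(1)$.

**Step 1: the pair gains almost no energy.** Call a plan cell *untouched* if it is involved neither in this transfer nor in an earlier one. By (S3), throughout the stage it has
$$\bar F_j=-N^{-3}\lambda_{j1}+O(N^{-4}).\tag{12}$$
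By Lemma C, its state moves by $o(1)$.

The starter and the previously used cells outside the pair begin near rest, by (T3). They can lose only $o(1)$ energy, by (P2). The ratchets have only $o(1)$ energy to lose. So (S2) gives
$$\mathcal G_k\le\mathcal G_S+o(1)\quad\text{throughout the stage}.\tag{13}$$

**Step 2: the pair loses almost no energy.** For $S\le j\le k\le S_i$, with $0\le i\le N$, set
$$\Delta=d\,(\bar F_k-\bar F_j)(X),\qquad \Delta'=d'\,(\bar F_k-\bar F_j)(X').$$
We claim that
$$\Delta'\ge-O(N^{-3}),\qquad (1-\theta_i)\Delta-\theta_i\Delta'\le O(N^{-3}).\tag{14}$$
Each function (8) of this transfer with parameter at most $\theta_i$ satisfies both inequalities with no error. By (T2), so does each function of an earlier transfer. There are $O(N)$ such functions, and their coefficients decrease by at most $N^{-4}$, by (9). Later functions contribute $O(N\tau)$ by (S3), and $v_1$ contributes $O(N^{-3})$. This proves (14).

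By (P1), there is a constant $c>0$ such that
$$\mathcal G_k\ge\mathcal G_j-p\,(f_j\Delta-f'_j\Delta')+c\,(\Delta^2+\Delta'^2).\tag{15}$$
In phase $0$, take $j=S$. Then (14) gives $f_j\Delta-f'_j\Delta'\le o(1)$, so this phase loses $o(1)$ energy.

In phase $i\ge1$, take $j=S_{i-1}$. By (S4) and (10),
$$f'_j\ge-O(N^{-4}),\qquad \theta_{i-1}f_j-(1-\theta_{i-1})f'_j\le O(N^{-4}).\tag{16}$$
Suppose that $f_j\ge0$. We show that
$$f_j\Delta-f'_j\Delta'\le O(1/N)\,(|\Delta|+|\Delta'|)+O(N^{-3}).\tag{17}$$
If $\Delta\le0$, this follows from the first inequalities in (14) and (16). If $\Delta>0$, use the identity
$$f_j\Delta-f'_j\Delta'=(\Delta+\Delta')\big(\theta_if_j-(1-\theta_i)f'_j\big)+(f_j+f'_j)\big((1-\theta_i)\Delta-\theta_i\Delta'\big).$$
All four factors are bounded, and the first factor of each product is at least $-O(N^{-3})$. The second factors are at most $O(1/N)$ and $O(N^{-3})$, by (16) and (14). This proves (17). Completing the square in (15), the loss at any time of this phase is $O(N^{-2})$.

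Let $i^*$ be the first $i\ge0$ with $S_i<\infty$ and $f_{S_i}<0$, or $N$ if there is none. Summing the losses and using (13) gives $\mathcal G_k=\mathcal G_S+o(1)$ on $[S,S_{i^*}]$. Then (15) shows that $\Delta,\Delta'=o(1)$ within each of these phases. By Lemma C, the two states move by $o(1)$ within each phase. Hence $f_k\ge-o(1)$ on $[S,S_{i^*}]$.

If $i^*<N$, it follows that $f_{S_{i^*}}=o(1)$. Treat the rest of the stage as a single phase, with $j=S_{i^*}$. The first inequalities in (14) and (16) give $f_j\Delta-f'_j\Delta'\le o(1)$, and the same reasoning applies. We conclude that
$$\mathcal G_k=\mathcal G_S+o(1)\quad\text{and}\quad f_k\ge-o(1)\qquad\text{throughout the stage}.\tag{18}$$

**Step 3: the energy goes to the sink.** By (14) and Lemma C, the sink stays within $o(1)$ of the states obtained by pushing its planned initial state in direction $d'$. Energy increases along this path. So (13) gives
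$$\mathcal E_k(X)\le\mathcal E_S(X)+o(1).\tag{19}$$

Suppose that the source's sum increases in the step ending at time $k$. By Lemma C, its state is then within $o(1)$ of an end of the segment $a+b=\bar\sigma_k$. At one of the two ends, $f$ is below a negative constant, and (18) excludes that end. Write the other end as $\bar\sigma_k\mathbf e$, with $\mathbf e\in\{(1,0),(0,1)\}$.

By (T1), the source's initial state lies, up to $o(1)$, between its rest state and $\bar\sigma_S\mathbf e$. By (P2), its initial energy is at most that of $\bar\sigma_S\mathbf e$, up to $o(1)$. Now (19) and homogeneity give $\bar\sigma_k\le\bar\sigma_S+o(1)$. So the source's sum changes by $o(1)$ over the whole stage.

Together with (18) and (19), this places the source within $o(1)$ of its planned path. By (18), the sink's energy exceeds its planned final value by at most $o(1)$. This proves part 1.

If $S_N$ is finite, then (S4) and (10), applied with $\theta_N=1$, give $f_{S_N}\le o(1)$. So the source is near rest at that time. The sink's energy, and hence its state, is then determined up to $o(1)$ by (18).

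Finally, (18), (S2) and the lower bounds of Step 1 show that the ratchets together, and each other cell outside the pair, gain only $o(1)$ energy. This gives part 3. By (P2), it also gives part 2 for the cells near rest. Untouched cells were handled in Step 1. ∎

#### II.3.5 Counting the errors

Take $N$ large enough for the strict inequalities below.

**Iterations $J\ge T_1$.** Suppose that the run completes the plan. At time $T_{K'}$, the starter and all plan cells except $X_{n+1}$ are near rest, and the ratchets have energy $o(1)$. From then on, by (P2), the energy losses of all cells total at most $\xi+o(1)$. By (S2), no target ever gains more than $\xi+o(1)$. By (T4) and (S1), every point of every target has $1<a_J<2$ at all times $J\ge T_{K'}$.

Now consider any run, whether or not it completes the plan. By (4), (11), Lemma D, (S1) and the previous paragraph, every point of a target always has $a>0$ in the linear case and $a<2$ in the clamped case. Lemma 2 therefore gives
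$$H_J=1-a_J\quad\text{on all targets, at all times}.$$
In particular, once the plan is complete, $H_J<0$ on all targets forever.

During a stage with sink $X_i$, the targets with index at most $i-2$ are near their final states. Their points have $a_J>1$. The targets with index at least $i+2$ are untouched. By Lemmas 2 and D,
$$\lambda_{J1}\ge1-\bar a_J(U)-\tau=\lambda^*-o(1).$$
By (12) and (S1), the points of untouched targets thus satisfy
$$a_J\ge1+(\lambda^*-o(1))N^{-3}>1.$$

So at every time $J\ge T_1$, the model predicts $-1$ on at least $n-3$ whole targets. By (5), its risk exceeds $R-\varepsilon/2>\Psi_t(R^*)-\varepsilon$. This holds for every $P'$ allowed in Lemma B.

**Iterations $J\le T_1$, when $P'=P$.** By (11), the two models coincide and every point has state $(1-F_j,1+F_j)$. Within a cell, the force is then a strictly decreasing function of $F_j$.

We claim that the points of each plan cell can be paired so that $F_j(x)+F_j(x')\le0$ for every pair. This holds at $j=0$. Suppose that it holds at some $j<T_1$. By (S5) and (S6), $h_j$ equals $1$ on fewer than half of the cell, and these points have the smallest values of $F_j$.

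Sort the cell by $F_j$, placing these points first among ties. Pair the first point with the last, the second with the second to last, and so on. By an exchange argument, this pairing minimizes the largest pair sum, so all its sums are nonpositive. Each pair contains at most one point with $h_j=1$, so the step increases no pair sum. The claim follows.

The model thus predicts $-1$ on at least half of each plan cell, and its conditional error there is at least $1/2$. By (5), its risk is at least $(1-\varepsilon-1/N)/2$, which exceeds $\Psi_t(R^*)-\varepsilon$. This proves part 1 of Theorem 2.

**Samples.** The domain is finite and every example has positive probability. So the empirical distribution $P'$ satisfies $|P'/P-1|\le\kappa$ with probability tending to $1$. It remains to bound $T_1$ independently of $P'$.

Before $T_1$ we have $\gamma_j\ge\kappa$, by (S5). An exact projection then lowers the energy by at least $\kappa^2/2$. For the coefficients (1), the bound (11) keeps $\underline w_j$ away from zero, and hence also $\rho_j\ge\underline w_j\kappa$ and $\beta_j$. Lemma A again gives a fixed positive decrease per step.

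The energy starts at $1$, so in both cases $T_1\le J_0$ for a constant $J_0$ that depends only on $t$ and the instance. The bound for $J\ge T_1$ now gives part 2 and completes the proof of Theorem 2. ∎
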